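# Optimal cellwise and casewise breakdown of weighted L^p-medians

Claude

*Autonomous unpublished manuscript*

**Summary:** Zuo (2004) showed that a weighted $L^2$-median with a subadditive weight withstands the replacement of any minority of the observations. We extend this theorem to the replacement of individual entries of the $n\times d$ data matrix. For concave, slowly varying weights such as $\log(1+r)$, the weighted $L^p$-median stays bounded whenever the untouched rows outnumber the replaced entries in each column. If this condition fails and the adversary may choose the rows, then every Borel, translation and orthogonally equivariant estimator breaks down at almost every data set. The best cellwise breakdown point of such estimators is therefore $\lceil n/(d+1)\rceil/n$ at almost every data set; the earlier upper bound was $\lceil n/d\rceil/n$. For $1<p<\infty$ and every subadditive weight, we determine the cellwise breakdown point to within one observation. For the spatial median it is exactly $\lceil n/(d+\sqrt d)\rceil/n$, provided that $d\ge2$ and the observations are not all equal.

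**Keywords:** Breakdown point, cellwise contamination, equivariance, $L^p$-norm, median, regular variation, robustness. JEL C10, C14.

## 1. Introduction

The weighted $L^p$-median of $X_1,\dots,X_n\in\mathbb R^d$ minimizes $\sum_i w(\|X_i-\theta\|_p)$ over $\theta$. Zuo (2004, Proposition 6) proved that, for $p=2$ and a non-decreasing, unbounded, subadditive weight $w$, its breakdown point is $\lceil n/2\rceil/n$. No translation equivariant estimator does better. This extended the theorem of Lopuhaä and Rousseeuw (1991) on the spatial median, for which $w(r)=r$. Huber (1984) had treated univariate redescending losses. Later work covers convex losses in Hilbert spaces, manifolds and Hadamard spaces (Konen and Paindaveine, 2025; Lee and Jung, 2024; Schötz, 2025).

These results concern *casewise* contamination, in which whole rows of the data matrix are replaced. Errors in single cells can spoil most rows while affecting few entries of any column (Alqallaf *et al.*, 2009). If $m$ cells may be replaced in each column, Zuo's theorem guarantees boundedness only for $m<n/(2d)$. In the other direction, Raymaekers and Rousseeuw (2024a) showed that $m=\lceil n/d\rceil$ defeats every translation and orthogonally equivariant estimator. Where between these bounds does the limit lie, and can a weighted median reach it?

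We answer both questions for an arbitrary pattern of replaced cells. Let $N$ be the number of untouched rows, and let $c$ be the largest number of replaced cells in one column. If $c\ge N$, every Borel, translation and orthogonally equivariant estimator breaks down at almost every data set, under some assignment of the pattern to the rows (Proposition 1). If $c<N$, a median with a concave, slowly varying weight stays bounded at every data set (Proposition 2). Thus a single weighted $L^2$-median is optimal for all patterns at once.

We then study all the weights admitted by Zuo, for $1<p<\infty$. When the variables are contaminated in $k$ separate blocks, the breakdown point is $1/(k+\kappa)$ up to rounding, where $\kappa\in[1,k]$ is an index of the weight (Proposition 3). The case $k=1$ recovers Zuo's theorem under a weaker hypothesis, which is also necessary. We evaluate $\kappa$ for convex weights and for concave, regularly varying weights (Propositions 4 and 5). The role of regular variation has a precedent in fixed design regression, where Mizera and Müller (1999) found that slowly varying losses have the highest breakdown point.

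Section 2 defines the contamination model and proves the upper bound. Section 3 gives the results on weighted medians, and Section 4 discusses their scope. The proofs for Section 3 are in the Appendix.

## 2. Breakdown under patterns of contamination

**2.1. Definitions.** Write $X^n=(X_1,\dots,X_n)$ for the data, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the coordinate vectors. A *pattern* is a list $\mathcal S=(S_1,\dots,S_n)$ of subsets of $\{1,\dots,d\}$. Put
$$N(\mathcal S)=\#\{i:S_i=\emptyset\},\qquad c(\mathcal S)=\max_{1\le j\le d}\#\{i:j\in S_i\}.$$

**Definition 1** A data set $Z^n$ is an *$\mathcal S$-contamination* of $X^n$ if, for some permutation $\pi$, each $Z_i-X_i$ vanishes outside $S_{\pi(i)}$. An estimator $T$ *resists* $\mathcal S$ at $X^n$ if $T$ is bounded on the set of all $\mathcal S$-contaminations of $X^n$.

**Definition 2** Let $\mathcal B=\{B_1,\dots,B_k\}$ be a partition of $\{1,\dots,d\}$ into nonempty blocks. The *breakdown point* $BP_{\mathcal B}(T;X^n)$ is the least $m/n$ such that $T$ fails to resist, at $X^n$, some pattern $\mathcal S$ that consists of unions of blocks and has $c(\mathcal S)\le m$.

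For $k=1$ this is the replacement breakdown point of Donoho and Huber (1983). For $k=d$ it is the cellwise breakdown point used by Raymaekers and Rousseeuw (2024a, b). Intermediate partitions describe groups of variables that come from separate sources.

**2.2. An upper bound.** Call $T$ *rigidly equivariant* if $T(AX^n+b)=AT(X^n)+b$ for all orthogonal matrices $A$ and all $b\in\mathbb R^d$.

Raymaekers and Rousseeuw (2024a) obtain their bound by moving every row onto a remote hyperplane, which requires $N(\mathcal S)=0$. We use their hyperplane as a mirror and exchange the untouched rows with an equal number of contaminated rows. The exchange perturbs the data slightly, and an argument of Steinhaus type absorbs this perturbation.

**Proposition 1** *Let $T$ be Borel measurable and rigidly equivariant. If $c(\mathcal S)\ge N(\mathcal S)$, then the data sets at which $T$ resists $\mathcal S$ form a Lebesgue null set. In particular, for every partition into $k$ blocks,*
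$$BP_{\mathcal B}(T;X^n)\le\frac1n\Big\lceil\frac n{k+1}\Big\rceil\qquad\text{for almost every }X^n. \tag{1}$$

**Proof** Number the columns so that the first one belongs to $c(\mathcal S)$ of the sets $S_i$. Split the rows into three groups. The group $I_0$ consists of the rows with $S_i=\emptyset$. The group $I_1$ consists of $|I_0|$ rows with $1\in S_i$. The group $I_2$ holds the remaining rows, and for each of them we choose $j(i)\in S_i$.

Fix an integer $K\geq1$. Let $E$ be the set of $X^n$ such that $\max_i\|X_i\|\le K$ and $\|T(Z^n)\|\le K$ for every $\mathcal S$-contamination $Z^n$ of $X^n$. The data sets violating the second condition form a projection of a Borel set, so $E$ is Lebesgue measurable. It suffices to show that $E$ is null.

For $\eta\ge0$, let $\nu_\eta$ be the unit vector in the direction $(1,\eta,\dots,\eta)$. Let $g_\eta$ be the reflection in the hyperplane $H_\eta=\{x:\nu_\eta'x=K+1\}$. Note that $g_0$ changes only the first coordinate.

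For $\eta>0$ and $i\in I_2$, the line $X_i+\mathbb Re_{j(i)}$ meets $H_\eta$ in a point $P_i$. Define $Z^n$ and $\tilde X^n=\Psi_\eta(X^n)$ by
$$
Z_i=\begin{cases}X_i,&i\in I_0,\\ g_0X_i,&i\in I_1,\\ P_i,&i\in I_2,\end{cases}
\qquad
\tilde X_i=\begin{cases}g_0g_\eta X_i,&i\in I_0,\\ g_\eta g_0X_i,&i\in I_1,\\ X_i,&i\in I_2.\end{cases}
$$
Then $Z^n$ is an $\mathcal S$-contamination of $X^n$. The rows of $g_\eta Z^n$ are $g_0\tilde X_i$ on $I_0$, $\tilde X_i$ on $I_1$, and $P_i$ on $I_2$. Hence $g_\eta Z^n$ is an $\mathcal S$-contamination of $\tilde X^n$, with a permutation that exchanges $I_0$ and $I_1$. Equivariance gives
$$\nu_\eta'T(Z^n)+\nu_\eta'T(g_\eta Z^n)=2(K+1).$$
Therefore $X^n$ and $\Psi_\eta(X^n)$ cannot both lie in $E$.

The map $\Psi_\eta$ is an isometry of $\mathbb R^{nd}$, so
$$\int|1_E\circ\Psi_\eta-1_E|=2\,\mathrm{vol}(E)\qquad\text{for every }\eta>0.$$
As $\eta\to0$, $\Psi_\eta$ tends to the identity locally uniformly. The integral then tends to zero, as one sees by approximating $1_E$ in $L^1$ by continuous functions of compact support. Thus $\mathrm{vol}(E)=0$.

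For (1), let $m=\lceil n/(k+1)\rceil$. Assign $B_1$ to $m$ rows, $B_2$ to $m$ further rows, and so on until the blocks or the rows run out. This pattern has $c(\mathcal S)=m$ and $N(\mathcal S)=\max(n-km,0)\le m$. ∎

**Example 1** The exceptional set in (1) can be nonempty. Take $n=3$, $d=k=2$ and $X_1=X_2=X_3=0$. Let $T$ be the data point with the least sum of distances to the others, with ties averaged. After one cell per column is replaced, either two rows are still zero, or the rows form a triangle with a right angle at zero. In both cases $T=0$, so its breakdown point exceeds $1/3$.

## 3. Weighted L^p-median

Let $1\le p<\infty$. As in Zuo (2004), a *weight* is a continuous, non-decreasing, unbounded function on $[0,\infty)$. Subtracting a constant, we assume that $w(0)=0$. We write $WL^pM(X^n)$ for any minimizer of
$$\phi(\theta;X^n)=\sum_{i=1}^nw(\|X_i-\theta\|_p).$$

The results below hold for every choice of minimizer. The boundedness statements therefore also hold for every point in the convex hull of the minimizers, including the average used by Zuo. Another such point is the center of the smallest Euclidean ball containing the minimizers. For $p=2$ this *centered version* is rigidly equivariant. It is Borel because the compact set of minimizers depends upper semicontinuously on the data.

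Define the largest increment of $w$ over an interval of length $r$ by
$$\omega(r)=\sup_{s\ge0}\{w(s+r)-w(s)\}.$$
This function is non-decreasing and subadditive, and $\omega\ge w$. It is finite everywhere if $\omega(1)<\infty$.

A row contaminated on the set $S$ can favor $\theta$ over the origin. We measure its ability to do so by
$$\Gamma_S(\theta)=\sup\{w(\|y\|_p)-w(\|y-\theta\|_p):\ y\text{ vanishes outside }S\}.$$
In particular, $\Gamma_\emptyset(\theta)=-w(\|\theta\|_p)$.

**Lemma 1** *Let $\omega(1)<\infty$, and put $G(\theta)=\sum_i\Gamma_{S_i}(\theta)$ for a pattern $\mathcal S$.*

(1) *If $G(\theta)\to-\infty$ as $\|\theta\|_p\to\infty$, then $WL^pM$ resists $\mathcal S$ at every data set.*

(2) *If $\sup_\theta G(\theta)=\infty$, then $WL^pM$ resists $\mathcal S$ at no data set.*

**3.1. Optimal weights.** Call $w$ *essentially concave* if it differs from a concave weight by a bounded function. Recall that $w$ is *regularly varying with index $\alpha$* if $w(\lambda r)/w(r)\to\lambda^\alpha$ as $r\to\infty$, for every $\lambda>0$. It is *slowly varying* if $\alpha=0$.

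**Proposition 2** *Let $1\le p<\infty$, and let $w$ be essentially concave and slowly varying. Then $WL^pM$ resists every pattern with $c(\mathcal S)<N(\mathcal S)$, at every data set.*

Propositions 1 and 2 have complementary hypotheses on the pattern. A pattern of blocks with $c(\mathcal S)\le m$ has $N(\mathcal S)\ge n-km$, which gives the following consequence.

**Corollary 1** *For the weights of Proposition 2, every partition into $k$ blocks and every data set,*
$$BP_{\mathcal B}(WL^pM;X^n)\ge\frac1n\Big\lceil\frac n{k+1}\Big\rceil.$$
*For $p=2$ and almost every data set, the centered version has exactly this breakdown point. No Borel, rigidly equivariant estimator exceeds it on a set of positive measure.*

**Example 2** Proposition 2 covers $w(r)=\log(1+r)$. For this weight its proof gives an explicit bound. If $M=\max_i\|X_i\|_p$ and $c(\mathcal S)<N(\mathcal S)$, then every $\mathcal S$-contamination $Z^n$ satisfies
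$$1+\|WL^pM(Z^n)\|_p\le\big((1+d)(1+M)^2\big)^{n/(N(\mathcal S)-c(\mathcal S))}. \tag{2}$$
The proposition also covers the Student weights $\log(1+r^2/\nu)$, $\nu>0$. These are smooth and have a bounded derivative, as required of the weight for a bounded influence function in Zuo (2004, Section 3.1).

**Example 3** Suppose that each cell is open to replacement independently with probability $\epsilon$, as in Alqallaf *et al.* (2009). As $n\to\infty$, we have $c(\mathcal S)/n\to\epsilon$ and $N(\mathcal S)/n\to(1-\epsilon)^d$ almost surely. Let $\epsilon_d$ solve $(1-\epsilon)^d=\epsilon$. For all large $n$, Proposition 2 applies if $\epsilon<\epsilon_d$, and Proposition 1 applies if $\epsilon>\epsilon_d$.

For $d=10$ the threshold is $\epsilon_d\approx0.165$, at which more than 83% of the rows are affected. The casewise theorem guarantees boundedness only for $\epsilon<1-2^{-1/d}\approx0.067$.

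**3.2. Finite sample breakdown point for general weights.** Call $w$ *asymptotically subadditive* if
$$\omega(1)<\infty\qquad\text{and}\qquad\lim_{r\to\infty}\omega(r)/w(r)=1. \tag{3}$$
A weight that is subadditive before the normalization $w(0)=0$ has $\omega-w$ bounded. Hence (3) includes the weights of Zuo's Proposition 6. It also includes essentially concave weights and convex weights with bounded slope. Define
$$\kappa=\limsup_{\|\theta\|_p\to\infty}\ \frac{\sum_{j=1}^k\Gamma_{B_j}(\theta)}{w(\|\theta\|_p)}. \tag{4}$$

**Proposition 3** *Let $1<p<\infty$.*

(1) *If $w$ is asymptotically subadditive, then $1\le\kappa\le k$ and, at every data set,*
$$\Big\lceil\frac n{k+\kappa}\Big\rceil\le n\,BP_{\mathcal B}(WL^pM;X^n)\le\Big\lfloor\frac n{k+\kappa}\Big\rfloor+1. \tag{5}$$

(2) *If $w$ is not asymptotically subadditive, then for some $n$ the casewise breakdown point is below $\lceil n/2\rceil/n$ at every data set.*

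The two sides of (5) agree unless $n/(k+\kappa)$ is an integer. For $k=1$ we have $\kappa=1$, and the lower bound is that of Zuo. Part (2) shows that (3) is the exact condition for this bound to hold for all $n$.

For $k\ge2$, weights with the same casewise breakdown point can behave differently. We begin with convex weights, for which the integer case can be settled.

**Proposition 4** *Let $1<p<\infty$ and $k\ge2$, and let $w$ be convex with bounded slope. Then $\kappa=k^{1-1/p}$. If the $X_i$ are not all equal, then*
$$BP_{\mathcal B}(WL^pM;X^n)=\frac1n\Big\lceil\frac n{k+k^{1-1/p}}\Big\rceil.$$

Thus the spatial median and its Huber-type variants have cellwise breakdown point $\lceil n/(d+\sqrt d)\rceil/n$ at such data. For large $n$ this is below the optimum; see Table 1.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| Guarantee from the casewise theorem, $1/(2d)$ | 0.250 | 0.167 | 0.125 | 0.100 | 0.050 |
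| Spatial median, $1/(d+\sqrt d)$ | 0.293 | 0.211 | 0.167 | 0.138 | 0.076 |
| Optimal weighted $L^2$-median, $1/(d+1)$ | 0.333 | 0.250 | 0.200 | 0.167 | 0.091 |
| Earlier upper bound, $1/d$ | 0.500 | 0.333 | 0.250 | 0.200 | 0.100 |

Table 1. Limits of cellwise breakdown points and bounds as $n\to\infty$.

The powers $r^\alpha$ lie between the logarithmic and the linear weights. Their behavior changes at $\alpha=p(2-p)$. For $0\le a\le1$, put
$$f(a)=\sup_{r\ge0}\big\{(a+r)^\alpha-(r^p+1-a^p)^{\alpha/p}\big\}.$$

**Proposition 5** *Let $1<p<\infty$, and let $w$ be essentially concave and regularly varying with index $\alpha\in(0,1]$. Then*
$$\kappa=\sup\Big\{\sum_{j=1}^kf(a_j):\ a_j\ge0,\ \sum_{j=1}^ka_j^p=1\Big\}. \tag{6}$$

(1) *If $\alpha\le p(2-p)$, then $\kappa=1$ for every $k$.*

(2) *If $\alpha>p(2-p)$, then $C^{-1}k^\gamma\le\kappa\le Ck^\gamma$, where $C$ depends only on $\alpha$ and $p$, and*
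$$\gamma=\frac{\alpha-p(2-p)}{p(p-1)}>0.$$

(3) *If $p=2$, $\alpha\le2/5$ and $\alpha k^{\alpha/2}\le1$, then $\kappa=1$.*

For $p=2$, an essentially concave, regularly varying weight therefore attains the bound (1) for all $n$, $d$ and $k$ if and only if it is slowly varying. For a fixed $k$, part (3) shows that a small power also attains it. The resulting centered median is scale equivariant as well. For example, $w(r)=r^{1/4}$ is optimal for all $k\le65536$.

## 4. Concluding remarks

Casewise breakdown does not distinguish among subadditive weights, but cellwise breakdown does. Concave, slowly varying weights reach the limit that rigid equivariance imposes, for every pattern of contamination.

Equivariance is essential to this limit. The coordinatewise median, given by $p=1$ and $w(r)=r$, resists the replacement of any minority of each column, but it is not orthogonally equivariant. The bound (1) applies in particular to affine equivariant estimators. We have not determined whether one of them attains it.

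The optimal weights are not convex, and our results concern global minimizers. They give no guarantee for a local minimizer found by an iterative method. For $p=2$ and $k\geq2$, Proposition 4 measures exactly how much breakdown resistance is lost by insisting on a convex weight.

## Appendix

Throughout, $t=\|\theta\|_p$, and asymptotic notation refers to $t\to\infty$ unless stated otherwise.

For $S\ne\emptyset$, let $\theta_S$ agree with $\theta$ on $S$ and vanish elsewhere. Put $a=\|\theta_S\|_p$ and $b=\|\theta-\theta_S\|_p$. If $y$ vanishes outside $S$ and $\|y-\theta_S\|_p=r$, then $\|y-\theta\|_p^p=r^p+b^p$. Also $\|y\|_p\le a+r$, and equality can be attained. Hence
$$\Gamma_S(\theta)=\sup_{r\ge0}\big\{w(a+r)-w\big((r^p+b^p)^{1/p}\big)\big\}. \tag{7}$$
For nonempty $S$ it follows that
$$\Gamma_S(\theta)\le\omega(a)\le\omega(t),\qquad
\Gamma_S(\theta)=\omega(t)\ \text{ if }b=0,\qquad
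\Gamma_S(\theta)\ge-\omega(1)\ \text{ if }p>1. \tag{8}$$
The last bound holds because $(r^p+b^p)^{1/p}-r\to0$ as $r\to\infty$.

A bounded change of $w$ changes each $\Gamma_S$ by a bounded amount. It affects neither $\kappa$ nor the hypotheses of Lemma 1. We may therefore treat essentially concave weights as concave, in which case $\omega=w$.

**Proof (of Lemma 1)** Let $M=\max_i\|X_i\|_p$. After renumbering, a contamination has rows $Z_i=X_i+y_i$, where $y_i$ vanishes outside $S_i$. For every $\theta$,
$$\Big|\phi(\theta;Z^n)-\sum_iw(\|y_i-\theta\|_p)\Big|\le n\omega(M).$$
A minimizer $\theta$ has $\phi(\theta;Z^n)\le\phi(0;Z^n)$, and so
$$G(\theta)\ge-2n\omega(M). \tag{9}$$
This proves part (1).

For part (2), fix $R>0$. Choose $\theta$ and the $y_i$ so that
$$\sum_i\{w(\|y_i\|_p)-w(\|y_i-\theta\|_p)\}>n\omega(M+R)+n\omega(M).$$
Every $\tau$ with $\|\tau\|_p\le R$ then satisfies
$$\phi(\tau;Z^n)\ge\sum_iw(\|y_i\|_p)-n\omega(M+R)>\phi(\theta;Z^n).$$
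Thus all minimizers have norm greater than $R$. ∎

**Proof (of Proposition 2)** Take $w$ concave. Given $\theta$, choose a column $j$ with $|\theta_j|\ge t/d$. Each untouched row contributes $-w(t)$ to $G(\theta)$. At most $c(\mathcal S)$ rows have $j\in S_i$, and each contributes at most $w(t)$.

Every other row has $b\ge t/d$ in (7). With $\rho=(r^p+b^p)^{1/p}\ge\max(r,t/d)$, concavity gives
$$w(a+r)-w(\rho)\le w(t+\rho)-w(\rho)\le w(t+t/d)-w(t/d).$$
Consequently
$$G(\theta)\le-\big(N(\mathcal S)-c(\mathcal S)\big)w(t)+n\{w(t+t/d)-w(t/d)\}.$$
The term in braces is $o(w(t))$ by slow variation. Hence $G(\theta)\to-\infty$, and Lemma 1 applies.

For $w(r)=\log(1+r)$, the term in braces is at most $\log(1+d)$. Together with (9), this gives (2). ∎

**Proof (of Proposition 3)** *Part (1).* Write $W=w(t)$ and $\Gamma_j=\Gamma_{B_j}(\theta)$. By (3) and (8), $\kappa\le k$. Taking $\theta$ supported in $B_1$ and using (8) gives $\kappa\ge1$.

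For every union of blocks $S$,
$$W+\Gamma_S(\theta)\le\sum_{j:B_j\subset S}(W+\Gamma_j)+o(W).$$
Indeed, this is an identity without error term if $S$ is empty or a single block. Otherwise the left side is at most $2W+o(W)$, while each of the two or more summands is at least $W-\omega(1)$.

Now sum over a pattern of blocks with $c(\mathcal S)\le m$. Since $W+\Gamma_j\ge0$ for large $t$,
$$G(\theta)\le m\sum_{j=1}^k(W+\Gamma_j)-nW+o(W)\le\big(m(k+\kappa)-n+o(1)\big)W.$$
If $m(k+\kappa)<n$, Lemma 1 shows that the pattern is resisted. This proves the lower bound in (5).

For the upper bound, let $m=\lfloor n/(k+\kappa)\rfloor+1$. If $km\le n$, assign each block to its own group of $m$ rows. Then
$$G(\theta)=m\sum_j\Gamma_j-(n-km)W,$$
so $\limsup G(\theta)/W=m(k+\kappa)-n>0$. If $km>n$, assign one block to every row, using $B_1$ at least once and no block more than $m$ times. For $\theta$ supported in $B_1$, (8) gives $G(\theta)\ge W-n\omega(1)$. In both cases $\sup G=\infty$, and Lemma 1 gives breakdown.

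*Part (2).* Suppose first that $\omega(1)<\infty$. Then $\lambda=\limsup_{r\to\infty}\omega(r)/w(r)>1$. Choose $m$ with $m\lambda>m+1$, and let $n=2m+1$. Replacing $m$ whole rows gives $G(\theta)=m\omega(t)-(m+1)w(t)$, which is unbounded above. Lemma 1 applies.

Suppose next that $\omega(1)=\infty$, and let $M=\max_i\|X_i\|_p$. Given $R$, choose $s$ with
$$w(s+1)-w(s)>(n-1)\,w(M+R+1).$$
Replace $X_1$ by $(s+R+1)e_1$. The objective is at least $w(s+1)$ on the ball of radius $R$, and it is smaller than $w(s+1)$ at $(R+1)e_1$. So one row causes breakdown, and any $n\ge3$ will do. ∎

**Proof (of Proposition 4)** Let $\ell\in(0,\infty)$ be the limiting slope of $w$. Then $\omega(r)=\ell r$ and $w(r)\sim\ell r$. Letting $r\to\infty$ in (7) and using (8), we get $\Gamma_{B_j}(\theta)=\ell\|\theta_{B_j}\|_p$. Hölder's inequality, with equality for blocks of equal norm, gives $\kappa=k^{1-1/p}$.

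By (5), it remains to prove breakdown when $m=n/(k+\kappa)$ is an integer. In this case $N=n-km=m\kappa>1$. Leave a set $I$ of $N$ rows untouched, including two distinct rows, say $X_1$ and $X_2$.

In each block $B_j$ choose a signed coordinate vector $v_j$, so that $v=\sum_jv_j$ is not parallel to $X_1-X_2$. This is possible because $k\ge2$. Divide the other rows into $k$ groups of size $m$, and add $sv_j$ to the rows of group $j$.

Since $p>1$, we have $\|x+sv_j\|_p=s+v_j'x+o(1)$ as $s\to\infty$, locally uniformly in $x$. After subtraction of a constant depending on $s$, the objective therefore converges locally uniformly to
$$\Lambda(\theta)=\sum_{i\in I}w(\|X_i-\theta\|_p)-\ell m\,v'\theta.$$
If the median stayed bounded, one of its limit points would minimize $\Lambda$.

Put $u=v/\|v\|_p$, so that $v'u=\kappa$. Moving from any $\theta$ to $\theta+u$ lowers the linear term by $\ell N$. It raises each of the $N$ summands by at most $\ell$. By strict convexity of the norm, a rise of exactly $\ell$ requires $\theta-X_i$ to be a nonnegative multiple of $u$. This cannot hold for both $i=1$ and $i=2$. Hence $\Lambda(\theta+u)<\Lambda(\theta)$ for every $\theta$, and $\Lambda$ has no minimizer. ∎

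**Proof (of Proposition 5)** Take $w$ concave. For $a\in[0,1]$ and $r\ge0$, write
$$x=a^p,\qquad\rho=(r^p+1-x)^{1/p},\qquad h(r)=(a+r)^\alpha-\rho^\alpha,$$
so that $f(a)=\sup_rh(r)$. Note that $r\le\rho\le r+r^{1-p}/p$ for $r>0$.

*Formula (6).* The monotone functions $w_t(r)=w(tr)/w(t)$ converge to $r^\alpha$ uniformly on compact subsets of $[0,\infty)$. By (7), with $a=\|\theta_{B_j}\|_p/t$,
$$\Gamma_{B_j}(\theta)/w(t)=\sup_{r\ge0}\{w_t(a+r)-w_t(\rho)\}.$$
Fix $R\ge1$. For $r\le R$, the expression in braces converges to $h(r)$, uniformly in $r$ and $a$. For $r\ge R$, concavity bounds it by $w_t(a+R)-w_t(R)$. This bound converges, uniformly in $a$, to
$$(a+R)^\alpha-R^\alpha\le h(R)+R^{1-p}.$$
The same argument gives $h(r)\le h(R)+R^{1-p}$ for $r\ge R$. Letting $t\to\infty$ and then $R\to\infty$, we find that $\Gamma_{B_j}(\theta)/w(t)-f(a)\to0$ uniformly in $a$. This proves (6).

*Three estimates.* We have $f\le1$ and $f(1)=1$. For upper bounds on $f$ we may thus assume that $a<1$ and that $\Delta=a+r-\rho$ is positive. Put
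$$z=\rho^{1-p},\qquad\beta=\frac{1-\alpha}{p-1}.$$
From $1-x=\rho^p-r^p\le p\rho^{p-1}(\rho-r)$ and the concavity of the power $\alpha$, we obtain
$$\Delta\le a-\frac{(1-x)z}{p},\qquad h(r)\le\alpha z^\beta\Delta. \tag{10}$$
If $p\le2$ and $0\le\zeta\le1$, then Young's inequality and $p-2+x\le(p-1)x$ give
$$\zeta^{p-1}\Big(a-\frac{(1-x)\zeta}p\Big)\le\frac{x+(p-2+x)\zeta^p}{p}\le x. \tag{11}$$
Suppose that $p\le2$ and $\rho\le1$. Then $z\ge1$, so (10) and (11) with $\zeta=1$ give $\Delta\le x$. Also $\rho\ge(1-x)^{1/p}\ge1-x$. By concavity,
$$h(r)=(\rho+\Delta)^\alpha-\rho^\alpha\le1-(1-x)^\alpha\le x\qquad(p\le2,\ \rho\le1). \tag{12}$$

*Part (1).* The hypothesis forces $p<2$ and is equivalent to $\beta\ge p-1$. If $\rho\ge1$, then $z\le1$, and (10) and (11) give $h(r)\le x$. Together with (12), this shows that $f(a)\le a^p$. Hence $\kappa=1$ by (6).

*Part (2).* Now $1+\beta<p$ and $\gamma=1-(1+\beta)/p$. If $x\le1/2$, then $\Delta>0$ and (10) imply $z<2pa$. Hence $f(a)\le(2p)^\beta a^{1+\beta}$. If $x>1/2$, then $f(a)\le1\le2a^{1+\beta}$. Hölder's inequality gives $\sum_ja_j^{1+\beta}\le k^\gamma$, which proves the upper bound.

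For the lower bound, let $a>0$ and take $r=a^{-1/(p-1)}\ge1$. Then $\rho\le r+a/p$, so
$$f(a)\ge\alpha(2r)^{\alpha-1}a\Big(1-\frac1p\Big)\ge\frac\alpha2\Big(1-\frac1p\Big)a^{1+\beta}.$$
Now put $a_j=k^{-1/p}$ in (6).

*Part (3).* Here $p=2$ and $\beta=1-\alpha$. For $x\le1/2$, put $y=z/(4a)$, which lies in $(0,1)$ because $\Delta>0$. By (10),
$$h(r)\le\alpha a^{2-\alpha}(4y)^{1-\alpha}(1-y)\le\alpha a^{2-\alpha}\big(4y(1-y)\big)^{1-\alpha}\le\alpha a^{2-\alpha}.$$
Let $J=\{j:a_j^2\le1/2\}$. Hölder's inequality and $\alpha k^{\alpha/2}\le1$ give
$$\sum_{j\in J}f(a_j)\le\Big(\sum_{j\in J}a_j^2\Big)^{1-\alpha/2}.$$
If $J$ contains every index, the sum in (6) is at most one.

Otherwise exactly one index, say $1$, has $x=a_1^2>1/2$. The other indices contribute at most $(1-x)^{1-\alpha/2}$. Using (10) for $\rho\ge1$ and (12) for $\rho\le1$, we get
$$f(a_1)\le\max\{\alpha,\ 1-(1-x)^\alpha\}.$$
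Since $\alpha\le2/5$,
$$\alpha+(1-x)^{1-\alpha/2}\le\tfrac25+2^{-4/5}<1\qquad\text{and}\qquad(1-x)^{1-\alpha/2}\le(1-x)^\alpha.$$
The sum in (6) is again at most one. Hence $\kappa=1$. ∎
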